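\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}

\title{Keep or Overwrite: A Coin-Tossing Proof of RAPPOR's Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RAPPOR, a mechanism due to Erlingsson, Pihur and Korolova, protects a client's
value by hashing it into a Bloom filter and randomizing the bits. Its
differential privacy is usually proved by bounding a ratio of likelihoods. We
prove it with no likelihoods, by randomly editing a response for one value
into a response for another. The edit is verified by one multiplication, and
$e^{-\epsilon}$ appears as the probability that a few coins all land heads.

This paper gives the proof, which is self-contained, allows arbitrary hash
collisions, and yields the original constant. It then shows that the same
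argument gives the single-report guarantee, the guarantee for infinitely many
reports, and the sharpness of both constants.
\end{abstract}

\section{Introduction}
People who contribute sensitive data to a survey should be able to see for
themselves why they are protected. Randomized response~\cite{warner} comes
close to this ideal, since the procedure can be explained with coins. This
paper explains the privacy guarantee of RAPPOR~\cite{rappor}, which applies
randomized response to Bloom filters~\cite{bloom}, in the same terms.

Consider a survey in which each respondent answers a yes-or-no question
truthfully with probability $3/4$. Alice's true answer is ``Yes'' and Bob's is
``No''. Take Alice's response, keep it with probability $1/3$, and otherwise
overwrite it with ``No''. The result is ``Yes'' with probability
$\frac34\cdot\frac13=\frac14$, so it is distributed exactly as Bob's response.
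Bob therefore behaves as though he copied Alice one time in three, and anything
an observer might see from Alice is at least a third as likely to be seen from
Bob. Since the roles can be exchanged, the survey is $\ln(3)$-differentially
private.

The main theorem of~\cite{rappor} is the corresponding statement for RAPPOR's
Permanent randomized response. Our proof tosses one keep-or-overwrite coin at
each position where Alice's and Bob's Bloom filters differ, and uses no lemma
or outside result.

Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:dp} proves
its guarantees. Section~\ref{sec:attacks} treats repeated reports and
sharpness. Section~\ref{sec:related} credits the ideas we use and compares the
proof with the simplest earlier one known to us.

\section{The RAPPOR Algorithm}\label{sec:alg}
The parameters are positive integers $k$ and $h$, and probabilities $f$ and
$p\le q$. A client holding a value $v$ proceeds as follows, making all random
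choices independently.

\begin{enumerate}
\item \textbf{Signal.} Form the Bloom filter $B\in\{0,1\}^k$, whose ones are at
the positions to which $h$ fixed hash functions send $v$.
\item \textbf{Permanent randomized response.} Replace each bit of $B$, with
probability $f$, by a fair random bit. Store the result $B'$ for all later use
with $v$.
\item \textbf{Instantaneous randomized response.} For each report, draw
$S\in\{0,1\}^k$, where $S_i=1$ with probability $q$ if $B'_i=1$, and with
probability $p$ if $B'_i=0$.
\item \textbf{Report.} Release $S$.
\end{enumerate}

Thus a filter has at most $h$ ones, and Step~2 flips each of its bits
independently with probability $a=f/2\le 1/2$.

\section{Differential Privacy by Overwriting}\label{sec:dp}
A client-side algorithm $A$ is \emph{$\epsilon$-differentially
private}~\cite{dmns} if
\[
P(A(w)\in R)\;\ge\;e^{-\epsilon}\,P(A(v)\in R)
\]
for any two values $v,w$ and any event $R$. From now on, $v$ and $w$ are
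arbitrary values, and $B$ and $C$ are their respective filters.

\subsection{Privacy of the Permanent Randomized Response}
The following is Theorem~1 of~\cite{rappor}. (At $f=0$ its bound is infinite,
and there is nothing to prove.)

\begin{theorem}\label{thm:main}
For $0<f\le1$, the map $v\mapsto B'$ is $\epsilon_\infty$-differentially
private, with
\[
\epsilon_\infty=2h\ln\left(\frac{1-\frac12f}{\frac12f}\right).
\]
\end{theorem}

\begin{proof}
Let $t=a/(1-a)\le1$, so that $e^{-\epsilon_\infty}=t^{2h}$. Draw a response
$B'$ for $v$. At each of the at most $2h$ positions $i$ with $B_i\ne C_i$, toss
a fresh coin that lands heads with probability $t$, and on tails overwrite the
bit with $C_i$. Call the edited string $C'$.

At such a position, $C'_i\ne C_i$ exactly when the bit was neither flipped nor
overwritten, which has probability $(1-a)t=a$. At any other position,
$C'_i\ne C_i$ just means $B'_i\ne B_i$, which also has probability $a$. The
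positions are independent, so $C'$ is distributed as a response for $w$. The
coins are independent of $B'$, so
\begin{equation}\label{eq:main}
P(C'\in R)\;\ge\;P(\text{all heads and }B'\in R)\;\ge\;t^{2h}\,P(B'\in R),
\end{equation}
as required.
\end{proof}

Note that the two filters may overlap, and that either may have fewer than $h$
ones.

\subsection{Privacy of the Instantaneous Randomized Response}
A single report treats zeros and ones differently, so the edit needs two kinds
of coin. We first derive the distribution of a report, which is stated as
Lemma~1 in~\cite{rappor}.

\begin{lemma}\label{lem:bits}
The bits of a single report on $v$ are independent. Bit $i$ is one with
probability $q^*$ if $B_i=1$ and $p^*$ if $B_i=0$, where
\[
q^*=\tfrac12f(p+q)+(1-f)q,\qquad p^*=\tfrac12f(p+q)+(1-f)p .
\]
\end{lemma}

\begin{proof}
Distinct positions use independent randomness. With probability $f$, Step~3 is
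applied to a fair bit and returns one with probability $(p+q)/2$. Otherwise it
is applied to $B_i$.
\end{proof}

In particular $p^*\le q^*$. The next statement is Theorem~2 of~\cite{rappor};
its hypothesis says only that the constant is defined and finite.

\begin{theorem}\label{thm:one}
If $p^*>0$ and $q^*<1$, the map from $v$ to a single report $S$ is
$\epsilon_1$-differentially private, with
\[
\epsilon_1=h\ln\left(\frac{q^*(1-p^*)}{p^*(1-q^*)}\right).
\]
\end{theorem}

\begin{proof}
Let $t_0=p^*/q^*\le1$ and $t_1=(1-q^*)/(1-p^*)\le1$. Draw a report $S$ on $v$
and edit it as before, but give the coin at position $i$ heads probability
$t_{C_i}$. Call the result $T$.

Where $(B_i,C_i)=(1,0)$, we have $P(T_i=1)=q^*t_0=p^*$. Where
$(B_i,C_i)=(0,1)$, we have $P(T_i=0)=(1-p^*)t_1=1-q^*$. The other bits are
untouched and all bits remain independent, so $T$ is distributed as a report on
$w$. There are at most $h$ coins of each kind, and hence
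\[
P(T\in R)\;\ge\;P(\text{all heads and }S\in R)\;\ge\;(t_0t_1)^h\,P(S\in R)
\;=\;e^{-\epsilon_1}P(S\in R).\qedhere
\]
\end{proof}

The convention $p\le q$ loses nothing. If $p>q$, complementing the report
replaces $p,q,p^*,q^*$ by $1-p,1-q,1-p^*,1-q^*$, and the theorem then gives the
bound $|\epsilon_1|$.

\section{Attack Models and Limitations}\label{sec:attacks}
An attacker who sees one report is covered by Theorem~\ref{thm:one}. A stronger
attacker may see many reports on the same value, even infinitely many, and
perhaps $B'$ as well. Her view has the form $g(B',U)$, where $g$ is a fixed
measurable map and $U$ is the independent randomness of all the runs of
Step~3. Use the same $U$ for both values. When all the editing coins land
heads, $g(C',U)=g(B',U)$. So~\eqref{eq:main} holds with these views in place of
$C'$ and $B'$, and her entire view is $\epsilon_\infty$-differentially private.

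The edit also shows where the bounds are attained.

\begin{obs}
If $B$ and $C$ each have $h$ ones, in disjoint positions, then the constants in
Theorems~\ref{thm:main} and~\ref{thm:one} cannot be lowered.
\end{obs}

\begin{proof}
Let $R$ be the set of strings that agree with $B$ at all $2h$ positions where
$B$ and $C$ differ. It has positive probability, and a single tail puts the
edited string outside it. Every inequality in the final display of either proof
is therefore an equality.
\end{proof}

As in~\cite{rappor}, the longitudinal guarantee concerns a value that stays
fixed. It does not bound by $\epsilon_\infty$ the total loss of a client who
reports on several values, or who draws $B'$ more than once.

\section{Related Work}\label{sec:related}
Both theorems are due to Erlingsson, Pihur and Korolova~\cite{rappor}.
Differentially private bit flipping in Bloom filters was studied earlier by
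Alaggan, Gambs and Kermarrec~\cite{blip}. The proof in~\cite{rappor} expands
the likelihood of an output, passes from events to single outputs by an
inequality on ratios of sums, and maximizes the ratio for two disjoint filters
with $h$ ones each.

Later treatments are more compact. Wang, Blocki, Li and
Jha~\cite[Theorem~6]{wblj} give a short likelihood-ratio proof for $h=1$. Bang
and Lee~\cite[Section~III]{banglee} read off the single-report constant for
general $h$ from likelihood ratios against the all-zero filter.
Gentle~\cite{gentle} treats bit vectors of bounded weight for the OpenDP
library. The guarantee is also often justified in one sentence, by adding up
the privacy losses of the differing bits (see~\cite[Section~2.1.1]{sih} for
$h=1$). That sentence relies on the one-bit guarantee and on composition.

With those two facts proved in place, it becomes the simplest earlier proof of
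Theorem~\ref{thm:main} that we know. For independently drawn responses $B'$ and
$C'$ on $v$ and $w$, fix an output $y$ and write
\[
\frac{P(B'=y)}{P(C'=y)}
=\frac{\prod_i P(B'_i=y_i)}{\prod_i P(C'_i=y_i)}
=\prod_{i:\,B_i\ne C_i}\frac{P(B'_i=y_i)}{P(C'_i=y_i)}
\le\left(\frac{1-a}{a}\right)^{2h}.
\]
The last step holds because there are at most $2h$ factors, each equal to
$(1-a)/a\ge1$ if $y_i=B_i$ and to its reciprocal otherwise. Then clear the
denominator and sum over $y\in R$.

That proof and ours both count the differing positions and use independence.
The ratio proof goes on to factor two likelihoods, cancel, find the worst case
for each output bit, and sum over outputs. Ours replaces these four steps by
one construction, checked by the identity $(1-a)t=a$, and one inclusion of
events. It never fixes an output or computes its probability, and it maximizes
nothing. This is the sense in which we regard it as simpler. The ratio proof is
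already only a few lines long, and we claim no saving in length over it.

The idea closest to ours is the ``clones'' observation of Feldman, McMillan and
Talwar~\cite{clones}: a private randomizer run on one input can be viewed as
sampling, with probability about $e^{-\epsilon}$, from its distribution on
another. They assume privacy and deduce such a mixture in order to analyze
shuffling. We go in the opposite direction, and build the mixture by hand in
order to prove privacy. The edit on each bit is the classical monotone coupling
of two biased coins by thinning; see~\cite{lindvall} for the coupling method.
Barthe et al.~\cite{barthe} developed a general method for proving privacy by
approximate couplings, whereas an ordinary coupling suffices here. Our
contribution is only the use of this edit as a complete proof of RAPPOR's
guarantees. We have not seen it in print, although an argument this elementary
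may have been noticed before.

\section{Summary}
A RAPPOR response for one value becomes a response for any other after at most
$2h$ keep-or-overwrite coin tosses. With probability at least $e^{-\epsilon}$,
independently of the response, every coin says ``keep''. This gives the
one-time and longitudinal guarantees with their original constants.

\end{document}
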